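# Stable Sparse Recovery from Fourier Samples at the Noiseless Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—By the Shannon-Hartley theorem, stable recovery of a k-sparse vector in n dimensions from $O(k)$ linear measurements needs $\Omega(\log(n/k))$ bits of precision. Prony's method uses $2k$ Fourier samples, but in the worst case it needs $\Omega(k\log(n/k))$ bits of each. We show that Fourier samples reach the noiseless limits at far lower precision: (1) $(1+\epsilon)k$ random samples stably recover any fixed vector, with $\mathrm{polylog}(n)$ bits per sample, and (2) a single set of $(2+\epsilon)k$ samples stably recovers all vectors, with $(\log n)^{O(\log^{2/3}k)}$ bits per sample. The constants 1 and 2 are optimal. The second result comes from a Fourier matrix with $(1+\epsilon)k$ rows and $n$ columns in which, for $k=n^{\Omega(1)}$, every $k$ columns have condition number $\exp(k^{o(1)})$. Our decoders use exhaustive search.**

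## I. Introduction

A Gaussian channel with signal-to-noise ratio $C^2$ carries about $\log C$ bits per use. Price and Woodruff [19] deduced from this that $C$-approximate recovery of $k$-sparse vectors takes $\Omega(k\log(n/k)/\log C)$ linear measurements, and they nearly matched the bound with specially designed matrices. For such matrices, a modest amount of precision brings the cost of stable recovery close to the cost of noiseless recovery.

We ask whether this is also true of Fourier measurements. Write $[n]=\{0,\dots,n-1\}$ and $e(t)=\exp(2\pi\mathrm{i}t)$. For $x\in\mathbb{C}^n$ let

$$f_x(t)=\sum_{s\in[n]}x_s\,e(st).$$

We choose a list $T$ of $m$ real numbers, as in [14], [21], and set $Ax=(f_x(t))_{t\in T}$. From $y=Ax+\nu$, where $\nu$ is arbitrary noise, we want $\hat x$ with

$$\|\hat x-x\|_2\le C\big(\mathrm{Err}(x,k)+\|\nu\|_2\big),\qquad \mathrm{Err}(x,k)=\min_{k\text{-sparse }x'}\|x-x'\|_2. \tag{1}$$

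Thus $\log C$ is the number of bits of precision that recovery consumes. Logarithms are in base 2.

### A. Recovering a Fixed Signal

Here $T$ is random, and (1) should hold with high probability for each $x$. At least $k$ samples are needed for any finite $C$, as one sees by taking $x$ Gaussian on $k$ fixed coordinates.

Sparse Fourier transform algorithms achieve constant $C$ with $O(k\log n)$ samples when the dynamic range is polynomial [13], [15]. For exactly sparse signals with random supports, $O(k)$ samples suffice [8], [18]. Prony's method [20] uses $2k$ samples in arithmetic progression. Randomizing the step of the progression separates the frequencies [9], but separation alone guarantees good conditioning only for much longer progressions. Stable recovery at the noiseless rate is known for random signals and Gaussian-type matrices [6], [24].

We reach that rate with Fourier samples and worst-case signals. Theorem 8 gives

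$$m\le(1+\epsilon)k,\qquad \log C=\mathrm{poly}(\epsilon^{-1}\log n).$$

### B. Recovering All Signals

Now one list $T$ must work for every $x$. This requires every $2k$ columns of $A$ to be well conditioned, so $m\ge 2k$. The same question arises in spectrum-blind sampling of multiband signals [7].

Two kinds of lists are known to work. The first is a random list with the restricted isometry property [12], [21]. The best bound for it is $m=O(k\log(2k)\log(2n/k))$, due to Burstein, Iosevich and Krause [4].

The second is an arithmetic progression of length $m\ge 2k$, which is exponentially unstable [2], [3]. Whatever the step $b$, some $k$ of the nodes $e(bs)$ lie in an arc of length $O(k/n)$. By Taylor expansion, their columns have a singular value of at most $\sqrt{mk}\,(O(m/n))^{k-1}$. To our knowledge, no list of $O(k)$ points was known to achieve $\log C=o(k)$ when, say, $k=\sqrt n$.

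For fixed $\epsilon$, Corollary 11 gives

$$m\le(2+\epsilon)k,\qquad \log C=(\log n)^{O(\log^{2/3}k)}.$$

This is $k^{o(1)}$ bits once $\log k\gg(\log\log n)^3$. When $n/k$ is polylogarithmic, we also get $\log C=\mathrm{polylog}(n)$.

Both problems have the same obstacle. A sparse trigonometric polynomial can be extremely small on almost all of the circle. Few samples then see it, and a union bound over $\binom nk$ supports fails.

We place the samples at tiny random distances from the points of several equispaced grids. Each sample is then a random combination of the derivatives of $f_x$ at a grid point. We show that the sparse vectors seen by only $u$ samples lie near a small family of subspaces, each of dimension at most $(1-\Omega(\epsilon))u$. The logarithm of the size of this family is proportional to $u$ and *does not depend on the precision*. Raising the precision therefore pays for the union bound.

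Our results have three limitations. The decoders take exponential time. The sample points need not be multiples of $1/n$, although they can be rounded to $O(\log C)$ bits. Finally, [19] forces only $\log C=\Omega(\log(n/k))$ when $m=O(k)$, and we do not close that gap.

**Related work.** Iwen [14] used grids of prime order for sparse Fourier recovery. Olevskii and Ulanovskii [17] obtained universal sampling sets by perturbing the integers, with constants that depend on the spectrum. Our proofs borrow median estimation and iteration on the residual [5], [10], counting the executions of an algorithm by sign patterns [11], volume sampling [1], and sample compression [16]. The moduli in Section III-B adapt Trevisan's extractor [23], with the weak designs of Raz, Reingold and Vadhan [22].

## II. Sampling Near Grids

Throughout, $0<\epsilon\le1$ and $20/\epsilon\le k\le n$. We set

$$\beta=\epsilon/20,\qquad \gamma=\beta^2/2,\qquad L=\lfloor\log k\rfloor+1.$$

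Fix positive integers $N$ and $q_1,\dots,q_R$. Given $S\subseteq[n]$, call a residue class modulo $q_r$ *crowded* if it contains more than $N$ elements of $S$. Let $\mathrm{Bad}(S)$ be the set of $s\in[n]$ whose class is crowded for more than $\gamma R$ values of $r$.

Let $\mathcal S$ be a family of subsets of $[n]$, each of size at most $k$, that is closed under taking subsets. We say that the moduli *scatter $\mathcal S$ with load $N$* if every $S\in\mathcal S$ satisfies

$$\mathrm{Bad}(S)\in\mathcal S\qquad\text{and}\qquad|\mathrm{Bad}(S)|\le\gamma|S|.$$

Both of our results follow from the next theorem.

**Theorem 1:** Suppose that $q_1,\dots,q_R\le\beta k/R$ scatter $\mathcal S$ with load $N$. There is a distribution on lists $T$ of at most $(1+\epsilon)k$ points, and a number $C$ with

$$\log C=O\big((N\epsilon^{-1}\log k)^3\log n\big),$$

such that the following holds. For each $x^0$ with support in $\mathcal S$, with probability at least $1-1/n$,

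$$\|x-x^0\|_2\le C\,\|A(x-x^0)\|_\infty\quad\text{for all }x\text{ with support in }\mathcal S.$$

### A. The samples

The *grid* is $G=\{(r,j):1\le r\le R,\ j\in[q_r]\}$. Note that $R\le|G|\le\beta k\le n$. To each $(r,j)\in G$ we attach $\lceil(1+10\beta)k/(Rq_r)\rceil$ samples of the form

$$t=\frac{j}{q_r}+\frac{\delta\xi}{2\pi n}.$$

The $\xi$ are independent and uniform in $[0,1]$. The small number $\delta$ is chosen in Section II-C.

For $U\subseteq G$ let $U_r=\{j:(r,j)\in U\}$, and define the *mass*

$$\kappa(U)=\frac kR\sum_{r}\frac{|U_r|}{q_r}.$$

Then $\kappa(G)=k$. Every point has mass at least $1/\beta$, so

$$|U|\le\beta\kappa(U),\qquad (1+10\beta)\kappa(U)\le\#\{\text{samples attached to }U\}\le(1+11\beta)\kappa(U). \tag{2}$$

In particular $m\le(1+\epsilon)k$.

For $g=(r,j)$, a class $b$ modulo $q_r$, and $a\ge 0$, define

$$J_{g,a}(x)=\sum_s x_s(s/n)^a e(sj/q_r),\qquad M_{r,b,a}(x)=\sum_{s\equiv b\ (\mathrm{mod}\ q_r)}x_s(s/n)^a .$$

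The first quantity is a normalized derivative of $f_x$ at $j/q_r$, and $|J_{g,a}(x)|\le\|x\|_1$. The *jet* $J_g(x)$ is the vector $(J_{g,a}(x))_{a<2N}$, and $|J_g(x)|$ denotes its $\ell_\infty$ norm. We write $J(x)$ for the list of all jets.

The *moments* of the class $b$ are the numbers $M_{r,b,a}(x)$ with $a<2N$. They are computed from the jets by

$$M_{r,b,a}(x)=\frac1{q_r}\sum_j J_{(r,j),a}(x)\,e(-bj/q_r). \tag{3}$$

**Lemma 2:** If $z\in\mathbb C^n$ is $2N$-sparse and $|\sum_s z_s(s/n)^a|\le\eta$ for all $a<2N$, then $\|z\|_\infty\le(2n)^{2N}\eta$.

*Proof:* Fix $s$ in the support. Consider the polynomial $\prod_{s'}(nX-s')/(s-s')$, where $s'$ ranges over the rest of the support. It has degree less than $2N$, and its coefficients have $\ell_1$ norm at most $(2n)^{2N}$. Combining the given sums with these coefficients yields $z_s$. ■

### B. Vectors seen by few samples

We study vectors whose jets are small outside a set $U$. We first count their supports, then bound their dimension for a given support, and then combine the two bounds.

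*1) Counting supports:* We use a decoder that reads approximate jets. It appears only in the analysis. What matters is that it has few rounds, however large the dynamic range of its input.

```
procedure Decode(w)
    x' ← 0
    repeat L times
        compute moments from w − J(x') by (3)
        for each r and each class b modulo q_r do
            for each subset F of the class with |F| ≤ N do
                fit the moments of the class by least squares on F
            keep the fit with the smallest misfit
        z^(r) ← sum of the fits kept modulo q_r, for each r
        x' ← x' + median_r z^(r)
    return x'
```

Algorithm II.1: Decoding from jets

The size of a misfit is the largest absolute value among the real and imaginary parts of its entries. Medians are lower medians, taken separately for the real and imaginary part of each coordinate. Ties are broken by a fixed order.

**Lemma 3:** (a) If $\mathrm{supp}(x)\in\mathcal S$ and $\|w-J(x)\|_\infty\le\eta$, then $\|\mathrm{Decode}(w)-x\|_\infty\le n^{O(NL)}\eta$.

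(b) Any real subspace of inputs of dimension $D$ can be partitioned into $n^{O(NLD)}$ sets, on each of which Decode agrees with an $\mathbb R$-linear map.

*Proof:* (a) Let $S_0=\mathrm{supp}(x)$ and $S_{i+1}=\mathrm{Bad}(S_i)$. We show that after $i$ rounds, the entries of $x-x'$ outside $S_i$ are at most $\eta_i$ in modulus. Here $\eta_0=\eta$ and $\eta_{i+1}=n^{O(N)}\eta_i$.

Assume this for $i$, and let $y$ be the restriction of $x-x'$ to $S_i$. The moments computed in the next round are within $\eta+n\eta_i$ of those of $y$.

Consider a class that is not crowded for $S_i$. Its intersection with $S_i$ is a candidate for $F$, so the fit that is kept has misfit $O(\sqrt N\,n\eta_i)$. On this class $z^{(r)}-y$ is $2N$-sparse, and Lemma 2 bounds its entries by $n^{O(N)}\eta_i$.

If $s\notin S_{i+1}$, this bound holds at $s$ for more than half of the $r$. It therefore holds for the median, up to a factor $\sqrt2$. This completes the induction. Since $|S_L|\le\gamma^Lk<1$, part (a) follows.

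(b) Recall that $M$ affine functions on $\mathbb R^D$ realize at most

$$\sum_{i\le D}2^i\binom Mi\le(2M+1)^D \tag{4}$$

sign vectors in $\{-,0,+\}^M$.

Fix the choices made in all earlier rounds. Then every fit and misfit in the current round is linear in $w$. The choices of $F$ are determined by the signs of $n^{O(N)}$ linear forms, namely the sums and differences of the real and imaginary parts of the misfits. Given those choices, the indices attaining the medians are determined by the signs of at most $2nR^2$ further forms. So each round multiplies the number of possible executions by $n^{O(ND)}$. ■

*2) Bounding the dimension:* The next lemma is the source of the optimal constants.

**Lemma 4:** Let $q\le n$ and $Y\subseteq[q]$. Let $(\omega_b)_{b\in[q]}$ be nonnegative integers with sum $W\le n$. There is a set $\Gamma\subseteq[q]$ with

$$\sum_{b\in\Gamma}\omega_b\le |Y|\,W/q$$

that has the following property. If $\phi\in\mathbb C^q$ vanishes on $\Gamma$, and $|\sum_b\phi_be(bj/q)|\le\eta$ for all $j\in[q]\setminus Y$, then $\|\phi\|_\infty\le n^{O(1)}\eta$.

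*Proof:* Let $u=|Y|$. If $u=0$, take $\Gamma=\emptyset$. Otherwise let $\Phi$ be the $q\times u$ matrix with entries $e(-bj/q)/\sqrt q$, for $b\in[q]$ and $j\in Y$. Its columns are orthonormal, and each row $\Phi_b$ has squared norm $u/q$.

Draw a set $\Gamma$ of $u$ rows with probability $|\det\Phi_\Gamma|^2$. By the Cauchy-Binet formula this is a probability distribution, and

$$\Pr[b\notin\Gamma]=\det(I_u-\Phi_b^*\Phi_b)=1-u/q.$$

For $b\notin\Gamma$ write $\Phi_b=\sum_{a\in\Gamma}c_{ba}\Phi_a$, and let $Z=\sum_{b,a}|c_{ba}|^2$. Cramer's rule gives

$$|c_{ba}|^2\,|\det\Phi_\Gamma|^2=|\det\Phi_{(\Gamma\setminus\{a\})\cup\{b\}}|^2.$$

Each set of $u$ rows arises on the right from at most $u(q-u)$ triples $(\Gamma,a,b)$. Hence $\mathbf E[Z]<q^2$, and some $\Gamma$ of positive probability satisfies

$$\sum_{b\in\Gamma}\omega_b+\frac Z{q^3}<\frac{uW+1}q.$$

By integrality $\sum_{b\in\Gamma}\omega_b\le uW/q$. Also $Z\le2n^4$.

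By Fourier inversion, $\phi=\phi'+\phi''$, where $\phi'$ is in the column span of $\Phi$ and $\|\phi''\|_\infty\le\eta$. On $\Gamma$ we have $|\phi'_a|\le\eta$. Outside $\Gamma$ we then have $|\phi'_b|=|\sum_ac_{ba}\phi'_a|\le\sqrt{uZ}\,\eta$. ■

**Lemma 5:** For $S\in\mathcal S$ and $U\subseteq G$, there is a set $\Sigma\subseteq S$ with $|\Sigma|\le\kappa(U)/(1-\beta)^2$ that has the following property. If $y$ is supported on $S\setminus\Sigma$ and $|J_g(y)|\le\eta$ for all $g\notin U$, then $\|y\|_\infty\le n^{O(NL)}\eta$.

*Proof:* Let $\rho=\kappa(U)/k$, the average of $|U_r|/q_r$ over $r$. We build sets $S=S_0\supseteq S_1\supseteq\cdots$.

Suppose $S_i$ is nonempty. On average over $r$, the number of its elements in classes crowded for $S_i$ is at most

$$|\mathrm{Bad}(S_i)|+\gamma|S_i|\le\beta^2|S_i|.$$

So this number exceeds $\beta|S_i|$ for fewer than $\beta R$ values of $r$. Similarly, $|U_r|/q_r>\rho/(1-\beta)$ for fewer than $(1-\beta)R$ values. Choose an $r$ for which neither happens.

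Let $S_{i+1}$ consist of the elements of $S_i$ in crowded classes modulo $q_r$. Apply Lemma 4 with $q=q_r$, $Y=U_r$, and $\omega_b$ the number of elements of $S_i$ in class $b$. Let $\Sigma_i$ consist of the elements of $S_i$ whose class is in $\Gamma$.

We have $|S_i|\le\beta^ik$, so the process reaches the empty set within $L$ steps. The set $\Sigma=\bigcup_i\Sigma_i$ has size at most

$$\sum_i\frac{\rho\,\beta^ik}{1-\beta}\le\frac{\kappa(U)}{(1-\beta)^2}.$$

Now let $y$ be as in the statement. Suppose its entries outside $S_i$ are at most $\eta_i$ in modulus, where $\eta_i\ge\eta$. This holds for $i=0$ with $\eta_0=\eta$.

The jets of the restriction $y_{S_i}$ are at most $\eta+n\eta_i$ outside $U$. Its moments modulo the chosen $q_r$ vanish on $\Gamma$, because $y$ vanishes on $\Sigma_i$. By Lemma 4, applied for each $a<2N$, all its moments modulo $q_r$ are at most $n^{O(1)}\eta_i$. Lemma 2 then bounds the entries of $y$ on $S_i\setminus S_{i+1}$ by $\eta_{i+1}=n^{O(N)}\eta_i$. The claim follows by induction. ■

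*3) Covering by subspaces:* Fix $x^0$ with support in $\mathcal S$, and let

$$\mathcal H=\{x-\lambda x^0:\ \mathrm{supp}(x)\in\mathcal S,\ \lambda\in\mathbb C\}.$$

**Lemma 6:** There is a number $B=n^{O(NL)}$, with $B\ge1$, for which the following holds. For every nonempty $U\subseteq G$ and every $\eta>0$, there is a family $\mathcal V(U,\eta)$ of subspaces of $\mathbb C^n$ such that:

- the family has at most $n^{O(N^2L|U|)}$ members;
- each member has dimension at most $\kappa(U)/(1-\beta)^2+1$;
- every $h\in\mathcal H$ with $|J_g(h)|\le\eta$ for all $g\notin U$ is within $\ell_1$ distance $B\eta$ of a member.

*Proof:* Let $h=x-\lambda x^0$ be such a vector. Replace the jets of $h$ outside $U$ by zero, add $\lambda J(x^0)$, and call the result $w$. Then $\|w-J(x)\|_\infty\le\eta$. Moreover $w$ lies in a real subspace of dimension $D\le4N|U|+2$ that depends only on $U$ and $x^0$.

Let $B_0\eta$ be the error bound in Lemma 3(a). Let $F$ be the set of coordinates where the real or imaginary part of $\mathrm{Decode}(w)$ exceeds $B_0\eta$ in absolute value. Then $F\subseteq\mathrm{supp}(x)$, so $F\in\mathcal S$, and $\|x-x_F\|_\infty\le3B_0\eta$.

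On each set of the partition in Lemma 3(b), $F$ is determined by the signs of $4n$ affine functions. By (4), only $n^{O(N^2L|U|)}$ sets $F$ can occur. It remains to assign one subspace to each.

Let $E=\mathbb C^F+\mathbb Cx^0$, and let $P$ map each vector of $E$ to its jets outside $U$. Take $\Sigma$ from Lemma 5 for $F$ and $U$. For some $\sigma=n^{-O(NL)}$, we have $\|Py\|_2\ge\sigma\|y\|_2$ on $\mathbb C^{F\setminus\Sigma}$. This subspace has codimension at most $|\Sigma|+1$ in $E$.

Let $V\subseteq E$ be spanned by the eigenvectors of $P^*P$ with eigenvalue less than $\sigma^2$. It meets $\mathbb C^{F\setminus\Sigma}$ only in zero, so $\dim V\le|\Sigma|+1$.

The vector $h'=x_F-\lambda x^0$ lies in $E$ and satisfies $\|h-h'\|_1\le3nB_0\eta$. Its Euclidean distance from $V$ is at most $\|Ph'\|_2/\sigma\le n^{O(NL)}\eta$. ■

### C. Using the random perturbations

For a sufficiently large absolute constant $c$, set

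$$I=\Big\lceil\frac{\log k}{\log(1+\beta)}\Big\rceil,\qquad K=4N(I+1),\qquad \log\frac1\delta=cI\Big(N^2L\log n+\frac1\epsilon\Big).$$

Define $\eta_\ell=\delta^{4N\ell}$ and $p=2K\delta^{N/K}$. Then

$$\delta^N\le\frac1{6nB\,(2N)!},\qquad \log\frac1p\ge\frac c{16}\Big(N^2L\log n+\frac1\epsilon\Big). \tag{5}$$

**Lemma 7:** Let $1\le\ell\le I$, let $U'\subseteq G$ have $u$ samples attached to it, and let $V\subseteq\mathbb C^n$ be a subspace of dimension $d\le u$. With probability at least $1-2^up^{u-d}$, no $v\in V$ satisfies both of the following:

(i) $\|v\|_1\le n$, and $|J_g(v)|\ge\eta_\ell/2$ for all $g\in U'$;

(ii) $|f_v(t)|\le2B\eta_{\ell+1}$ at all $u$ samples.

*Proof:* First fix a vector $v$ satisfying (i), and one sample $t$ attached to some $g\in U'$. We claim that

$$\Pr\big[\,|f_v(t)|\le2nB\eta_{\ell+1}\big]\le p. \tag{6}$$

By Taylor's theorem, $f_v(t)$ is within $n\delta^K\le n\eta_{\ell+1}$ of the polynomial

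$$\psi(\xi)=\sum_{a<K}J_{g,a}(v)\frac{(\mathrm{i}\delta\xi)^a}{a!}.$$

Some coefficient of $\psi$ has modulus at least $\eta_\ell\delta^{2N}/(2(2N)!)$.

Suppose that $|\psi|\le\tau:=3nB\eta_{\ell+1}$ on a subset of $[0,1]$ of measure $\mu>0$. This subset contains $K$ points at mutual distance at least $\mu/K$. Lagrange interpolation at these points bounds every coefficient of $\psi$ by $\tau(2K/\mu)^K$. Therefore

$$(\mu/2K)^K\le6nB\,(2N)!\,\delta^{2N}\le\delta^N,$$

which proves (6).

Now regard the $u$ samples as linear functionals on $V$. Among them, choose a basis of their span with maximum volume. It has at most $d\le n$ members. By Cramer's rule, every other functional is a combination of them with coefficients of modulus at most 1.

There are at most $2^u$ possible index sets for this basis. Fix one, and condition on the samples in it. This determines the set $\mathcal Z$ of vectors in $V$ that satisfy (i) and satisfy (ii) at these samples. If $\mathcal Z$ is empty, there is nothing to prove. Otherwise fix $v^*\in\mathcal Z$.

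If our index set turns out to be the chosen basis, then $|f_{v^*}(t)|\le2nB\eta_{\ell+1}$ at all the remaining samples. There are at least $u-d$ of these, and they are independent of $v^*$ and of each other. By (6) this has probability at most $p^{u-d}$. A union bound over the index sets finishes the proof. ■

*Proof of Theorem 1:* Take $C=1/\eta_{I+1}=\delta^{-K}$. Since $I=O(\epsilon^{-1}\log k)$, $\log C$ has the stated size. If the conclusion fails, then after scaling there is an $h=x-\lambda x^0\in\mathcal H$ with

$$\|h\|_2=1,\qquad\|Ah\|_\infty\le\eta_{I+1}.$$

Let $U^{(\ell)}=\{g:|J_g(h)|>\eta_\ell\}$. These sets increase with $\ell$.

The set $U^{(1)}$ is nonempty. Otherwise Lemma 3(a) shows that $\mathrm{Decode}(J(x))$ both equals $x$ and lies within $n^{O(NL)}\eta_1$ of $\lambda x^0$. For large $c$ this contradicts $\|h\|_2=1$.

Hence $1\le\kappa(U^{(1)})\le\kappa(U^{(I+1)})\le k$. So for some $\ell\le I$, the sets $U'=U^{(\ell)}$ and $U=U^{(\ell+1)}$ satisfy

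$$\emptyset\ne U'\subseteq U,\qquad\kappa(U)\le(1+\beta)\kappa(U'). \tag{7}$$

Lemma 6 gives $V\in\mathcal V(U,\eta_{\ell+1})$ and $v\in V$ with $\|h-v\|_1\le B\eta_{\ell+1}\le\eta_\ell/2$. This $v$ satisfies (i) and (ii) of Lemma 7.

We now take a union bound over all $(\ell,U',U,V)$ satisfying (7). These tuples do not depend on the random perturbations. Fix one, and write $\kappa'=\kappa(U')$.

By (2), $1\le\beta\kappa'$. Since $\beta\le1/20$,

$$d=\dim V\le\Big(\frac{1+\beta}{(1-\beta)^2}+\beta\Big)\kappa'\le(1+5\beta)\kappa'.$$

Also by (2), $(1+10\beta)\kappa'\le u\le2\kappa'$ and $|U|\le2\beta\kappa'$. By (5), $p\le2^{-1/\beta}$. So the failure probability in Lemma 7 is at most

$$2^{2\kappa'}p^{5\beta\kappa'}\le p^{3\beta\kappa'}\le p^{|U|}.$$

There are at most $(2n)^j$ pairs $U'\subseteq U$ with $|U|=j$. The total failure probability is therefore at most

$$I\sum_{j\ge1}\big(2n\cdot n^{O(N^2L)}\,p\big)^j.$$

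Since $I\le n^{O(1)}$, (5) makes this at most $1/n$ when $c$ is large. ■

## III. Bounds for Sparse Recovery

Both recovery results use the same decoder: output a minimizer $\hat x$ of $\|A\hat x-y\|_2$ among the vectors with support in $\mathcal S$.

Let $x^0$ be a best $k$-sparse approximation to $x$. Suppose that its support is in $\mathcal S$, and that the conclusion of Theorem 1 holds for it. By minimality,

$$\|\hat x-x^0\|_2\le C\|A(\hat x-x^0)\|_2\le2C\|Ax^0-y\|_2\le2C\big(\sqrt{mn}\,\mathrm{Err}(x,k)+\|\nu\|_2\big). \tag{8}$$

So (1) holds with $3\sqrt{mn}\,C$ in place of $C$. It remains to choose the moduli.

### A. A fixed signal from $(1+\epsilon)k$ samples

**Theorem 8:** Let $0<\epsilon\le1$ and $20/\epsilon\le k\le n$. There is a randomized nonadaptive scheme with at most $(1+\epsilon)k$ Fourier samples and

$$\log C=O(\epsilon^{-18}\log^{10}n)$$

such that, for each $x\in\mathbb C^n$, with probability at least $1-2/n$, guarantee (1) holds for all $\nu$.

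*Proof:* Let $R=\lceil12\ln n/\gamma\rceil$ and $Q=\lfloor\beta k/R\rfloor$. We will use load $N=O(\epsilon^{-5}\log^2n)$, for which Theorem 1 gives the stated $C$.

If $Q<4$, then $k=O(\epsilon^{-3}\log n)$. In this case use the single modulus 1, which scatters all sets of size at most $k$ with load $N=k$.

Otherwise draw $q_1,\dots,q_R$ independently and uniformly from the primes in $(Q/2,Q]$. Let $\mathcal S$ consist of the sets $S$ with $|S|\le k$ and $\mathrm{Bad}(S)=\emptyset$. This family is scattered by definition. We show that it is likely to contain $S=\mathrm{supp}(x^0)$.

By Chebyshev's estimate there are $\Omega(Q/\log Q)$ primes to choose from. A nonzero integer of absolute value below $n$ is divisible by $O(\log n/\log Q)$ of them. So for fixed $s\in[n]$, the expected number of elements of $S\setminus\{s\}$ congruent to $s$ modulo $q_r$ is

$$O(k\log n/Q)=O(R\log n/\beta).$$

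For a suitable $N=O(R\log n/(\beta\gamma))=O(\epsilon^{-5}\log^2n)$, the class of $s$ is therefore crowded with probability at most $\gamma/2$. These events are independent over $r$. A Chernoff bound gives

$$\Pr[s\in\mathrm{Bad}(S)]\le\exp(-\gamma R/6)\le n^{-2}.$$

Thus $S\in\mathcal S$ with probability at least $1-1/n$. Now apply Theorem 1 and (8). ■

### B. All signals from $(2+\epsilon)k$ samples

**Theorem 9:** Fix $0<\epsilon\le1$, and let $20/\epsilon\le k\le n$. There is a list $T$ of at most $(1+\epsilon)k$ points such that every $k$-sparse $x\in\mathbb C^n$ satisfies

$$\max_{t\in T}|f_x(t)|\ge\|x\|_2/C,$$

where

$$\log C\le\min\Big\{(\log n)^{O(\log^{2/3}k)},\ O\big((n/k)^3\log^4n\big)\Big\}.$$

The implied constants depend only on $\epsilon$.

We need a short list of moduli that scatters every set of size at most $k$. We obtain it from moduli that lose little Shannon entropy.

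**Lemma 10:** There are moduli $q_1,\dots,q_R\le\beta k/R$ and a number

$$\Lambda=O\big(\log^{2/3}k\cdot\log\log n+\log(1/\beta)\big)$$

such that, whenever $X$ is uniform on a nonempty set $Y\subseteq[n]$ with $|Y|\le k$,

$$\frac1R\sum_rH(X\mid X\bmod q_r)\le\Lambda.$$

*Proof:* Let $w=\lceil\log^{1/3}k\rceil$. Index the first $2^w$ primes as $\pi(z)$, for $z\in\{0,1\}^w$. They are at most $2^{w'}$, for some $w'\ge w$ with $w'=w+O(\log(2w))$. Set

$$d=2w^2\lceil\log\log k\rceil,\qquad R=2^d,\qquad t=\Big\lfloor\frac{\log(\beta k/R)}{w'}\Big\rfloor.$$

If $t\le0$, then $\log k\le d+\log(1/\beta)+w'$, and the single modulus 1 suffices. So assume $t\ge1$.

Split $[d]$ into $\lceil\log\log k\rceil$ blocks, each arranged as a $w\times2w$ array. In block $\ell\ge1$ choose $\lfloor t/2^\ell\rfloor$ sets $D_1,D_2,\dots$, each containing one element of every row, so that for all $i$,

$$\sum_{j<i}2^{|D_i\cap D_j|}\le2(i-1). \tag{9}$$

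The sets can be chosen one at a time, because for a random $D_i$ each term has expectation $(1+1/(2w))^w<2$.

For a seed $y\in\{0,1\}^d$ let $q_y=\prod_D\pi(y_D)$. Here $D$ ranges over the chosen sets in all blocks, and $y_D$ is the restriction of $y$ to $D$. There are at most $t$ factors, so $q_y\le\beta k/R$.

We may assume $\log|Y|\ge2w$, since otherwise $H(X)$ is already small enough. Let

$$t'=\min\big\{t,\ \lfloor(\log|Y|-2w)/w'\rfloor\big\}.$$

Retain only the first $\lfloor t'/2^\ell\rfloor$ sets of block $\ell$, and order them block by block. The number $t''$ of retained sets satisfies $t'-\log(t+1)\le t''\le t'$.

Let $y$ be uniform and independent of $X$, and put $X_D=X\bmod\pi(y_D)$. We claim that each retained $D$ satisfies

$$H\big(X_D\mid y,\ (X_{D'})_{D'\text{ before }D}\big)\ge w-\log\log n-2. \tag{10}$$

Fix the bits of $y$ outside $D$. Form a table that lists $X\bmod\pi(y_{D'})$ for every earlier retained $D'$ and every setting of the bits in $D\cap D'$. If $D$ is in block $\ell$, then by (9) the table has at most

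$$t'(1-2^{1-\ell})+2t'/2^\ell=t'$$

entries. It is a function of $X$ alone, and together with $y$ it determines all the earlier $X_{D'}$. So it suffices to prove (10) with the table in place of the earlier $X_{D'}$.

Given the table, $X$ is uniform on a subset of $Y$ and independent of $y_D$. This subset has fewer than $2^w$ elements with probability at most $2^{t'w'+w}/|Y|\le2^{-w}$.

Suppose it has at least $2^w$ elements. A nonzero difference of two elements has at most $\log n$ prime factors. So two independent uniform elements agree modulo $\pi(y_D)$ with probability at most $2^{-w}(1+\log n)$. By Jensen's inequality, the entropy of $X_D$ given $y_D$ is then at least $w-\log\log n-1$. Averaging over the table and using $w2^{-w}\le1$ proves (10).

Given $y$, the residue $X\bmod q_y$ determines every $X_D$. The chain rule now gives

$$\begin{aligned}H(X\mid X\bmod q_y,\ y)&\le\log|Y|-t''(w-\log\log n-2)\\&\le(\log|Y|-t'w')+t\,(w'-w+\log\log n+2)+w\log(t+1).\end{aligned}$$

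The first term is at most $2w+w'+d+\log(1/\beta)$. Since $t\le\log^{2/3}k$, the total is within the stated bound. ■

*Proof of Theorem 9:* Let $\mathcal S$ be the family of all sets of size at most $k$. Take the moduli from Lemma 10, and let

$$N=\lceil2^{2+2\Lambda/\gamma}/\gamma^2\rceil.$$

Suppose that $|\mathrm{Bad}(S)|>\gamma|S|$ for some $S\in\mathcal S$. Choose $Y\subseteq\mathrm{Bad}(S)$ of size $\lfloor\gamma|S|\rfloor+1\le k$. Draw $X\in Y$ and $r$ uniformly and independently. With probability more than $\gamma$, the class of $X$ modulo $q_r$ is crowded for $S$.

For each $r$, there are at most $|S|/N\le|Y|/(\gamma N)$ crowded classes. Those that contain at most $\gamma^2N/2$ elements of $Y$ account for at most a $\gamma/2$ fraction of $Y$. So with probability at least $\gamma/2$, the class of $X$ contains more than $\gamma^2N/2$ elements of $Y$. Hence

$$\frac1R\sum_rH(X\mid X\bmod q_r)\ge\frac\gamma2\log\frac{\gamma^2N}2>\Lambda,$$

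contradicting Lemma 10.

The moduli therefore scatter $\mathcal S$ with load $N=(\log n)^{O(\log^{2/3}k)}$. Theorem 1 with $x^0=0$ gives the first bound.

For the second bound, use the single modulus $q=\lfloor\beta k\rfloor$ and $N=\lceil n/q\rceil=O(n/k)$. Then no class is ever crowded, and Theorem 1 applies again. ■

**Corollary 11:** Fix $0<\epsilon\le1$, and let $20/\epsilon\le k\le n/2$. There are a list of at most $(2+\epsilon)k$ Fourier samples and a decoder such that (1) holds for all $x$ and $\nu$, with $C$ bounded as in Theorem 9.

*Proof:* Apply Theorem 9 with $2k$ and $\epsilon/2$. The difference of two $k$-sparse vectors is $2k$-sparse, so (8) applies to the decoder that searches over all $k$-sparse vectors. ■

The load in the proof of Theorem 9 is the only source of superpolylogarithmic precision. If some list of moduli $q_r\le\beta k/R$ scatters all sets of size at most $k$ with load $\mathrm{polylog}(n)$, then Theorem 1 gives $\log C=\mathrm{polylog}(n)$ in Corollary 11 for every $k$. We do not know whether such a list exists.
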